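\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ind}{\mathbb{I}}

\begin{document}

\title{A Square-Root Law for Unbiased Dynamic Quantization in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic quantizers in federated learning (FL) refine a client's model over many rounds inside a shrinking interval. They are randomized so that the server's estimate is unbiased whenever the upload stops. Existing designs round afresh in every round, which wastes at least one bit per coordinate per round. We ask how fast the interval can shrink, and answer this up to constant factors. For a fixed scalar, $l$ levels per round and no shared randomness, we propose look-ahead dynamic quantization (LADQ). It is exactly unbiased in every round $k$, its variance is $\mathcal O(l^{-2k})$, and its interval has length $\mathcal O(\sqrt k\,l^{-k})$. We prove that no unbiased quantizer attains $o(\sqrt k\,l^{-k})$. Unbiasedness in all of the first $K$ rounds therefore costs $\frac12\log_2K+\mathcal O(1)$ bits in total. We also determine the optimal order for vectors, for every bias tolerance, and under $(0,\delta)$-differential privacy with at least logarithmic slack.
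\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) trains a model on data that stay with the clients, at the price of repeated uploads over links of limited bandwidth. The uploads are therefore quantized. The quantizer is usually required to be unbiased, because independent errors of mean zero cancel in the server's average while systematic errors do not \cite{qsgd,dme}.

A fixed grid leaves a fixed error. Dynamic quantizers avoid this by spending the same $l$ levels, round after round, on an interval that shrinks around the previous output. They come from control theory \cite{brockett,tatikonda}, and the authors in \cite{doan} used them with deterministic rounding in distributed optimization. Stochastic rounding provides, in addition, $(0,\delta)$-differential privacy (DP) \cite{basar,liu}. Wang, Cao, Jin and Chow \cite{source} combined these ingredients in their scheme MSPDQ-FL. They rely on three properties of the quantizer: its interval always contains the input, its output is unbiased in every round, and each output is $(0,\delta)$-DP \cite[Lemmas 10--11, Proposition 4]{source}. Their interval has length of order $1/k$ in round $k$, and they leave the trade-off between privacy and communication for future work.

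This raises the question of how fast an interval with these properties can shrink at all. The question is nontrivial even when the input does not move. Sending its base-$l$ digits gives length $l^{-k}$, but the estimates are biased. After stochastic rounding, the input may lie one step to either side of the output. Repeating the rounding thus shrinks the interval only by the factor $2/(l-1)$ per round, and not at all when $l\le3$.

Earlier work treats unbiasedness and refinement separately. The authors in \cite{onebit} proved that stochastic rounding is the optimal unbiased one-bit quantizer without shared randomness, and studied the gain from a few shared bits. That work and recent designs such as \cite{jiang,dash,ecasq} fix the bit budget in advance. Successive refinement and multi-resolution quantization \cite{equitz,li} allow decoding at many budgets, but do not require unbiasedness for each input. Subtractive dithering \cite{gray} achieves both if the two sides share a uniform real number, that is, infinitely many random bits. To the best of our knowledge, the cost of making every prefix unbiased with finite or no shared randomness has not been studied.

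In this paper we determine that cost. We measure it by the \emph{inflation}, the largest ratio between the interval radius and $l^{-k}$ during the first $K$ rounds. Table~\ref{tab} lists the results for a scalar. The main contributions are as follows:
\begin{itemize}
\item We propose look-ahead dynamic quantization (LADQ). In dimension $d$ it is unbiased in every round, has radius $\mathcal O(k^{1/(2d)}l^{-k})$, and has variance of the optimal order $l^{-2k}$ per coordinate. It works for every $l\ge2$ and does not need to know the number of rounds.
\item We prove a matching lower bound for all quantizers. It extends to approximately unbiased quantizers, and a finite shared seed changes only its constant.
\item We determine the trade-off between privacy and communication. Suppose that the first $k$ rounds must hide changes of the input that are much smaller than $l^{-k-s}$. Then the optimal inflation has order $(\sqrt K+K/s)^{1/d}$, for all $s$ above a constant multiple of $\log K$.
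\end{itemize}

\begin{table}[t]
\caption{Optimal inflation over $K$ rounds for a scalar input}\label{tab}
\centering
\begin{tabular}{ll}
\hline
Requirement in every round $k\le K$ & Inflation\\
\hline
None & $1/2$\\
Bias at most $l^{-k-b}$ & $\Theta(\min\{b,\sqrt K\})$\\
Unbiased & $\Theta(\sqrt K)$\\
Unbiased and $s$-private, $s\ge18\log_lK+C_1$ & $\Theta(\sqrt K+K/s)$\\
Unbiased given the past, as in repeated stochastic rounding & at least $2^{K-1}$\\
\hline
\end{tabular}
\end{table}

LADQ uses three known devices. The first is inverse-probability weighting \cite{ht}, which underlies multilevel debiasing \cite{rhee} and was applied to a randomly sampled binary digit in \cite{mlmc}. The second is the unbiased compression of the residual of a biased compressor \cite{induced}. The third is an expansion with overlapping cells, as in beta encoders \cite{beta}. The new part is a schedule under which one stream is unbiased at all of its prefixes, together with the proof that its overhead is optimal.

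\textit{Organization:} Section II gives the system and threat models. Section III presents and analyzes LADQ. Section IV proves its optimality. Section V discusses aggregation and moving inputs, and Section VI concludes.

\textit{Notations:} Vectors are bold, $\|\cdot\|$ is the maximum norm, and $\ind\{\cdot\}$ is an indicator. Total variation distance is written $\TV$. The length of a string $v$ is $|v|$, and $v_{\le k}$ is its prefix of length $k$. The constant $C$ may change from line to line. It depends only on $l$, as do $C_0$, $C_1$ and the constants in $\mathcal O(\cdot)$ and $\Theta(\cdot)$.

\section{Preliminaries}
This section defines dynamic quantizers and the requirements placed on them.

\subsection{System Model}
A client holds a model $\w\in[0,1]^d$. In each round it uploads one of $l\ge2$ levels per coordinate. An upload is thus a symbol from $\mathcal A=\{0,\dots,l-1\}^d$, an alphabet of size $L=l^d$. The client may use private randomness, but it shares none with the server.

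\begin{definition}
A \emph{dynamic quantizer} assigns to each $\w$ a random sequence of symbols, and to each finite string $u$ an output $\mathbf c(u)\in\mathbb R^d$. Let $P^k_{\w}$ be the law of the first $k$ symbols, $\mathcal S_k(\w)$ its support, and $\q[k]$ the output on these symbols. The \emph{radius} and the \emph{inflation} are
\[
r_k=\sup_{\w}\max_{u\in\mathcal S_k(\w)}\|\mathbf c(u)-\w\|,\qquad
\Gamma_K=\max_{1\le k\le K}l^kr_k .
\]
\end{definition}

Thus $[\q[k]-r_k\mathbf 1,\q[k]+r_k\mathbf 1]$ is an interval that surely contains the input after round $k$. There are at most $L^k$ outputs in that round, so by comparing volumes, some input is at distance at least $l^{-k}/2$ from all of them. Hence $\Gamma_K\ge1/2$, and the worst-case mean squared error is at least $l^{-2k}/4$. A quantizer with inflation $\Gamma_K$ lags behind the ordinary digit expansion by up to $\log_2(2\Gamma_K)$ bits per coordinate.

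\begin{definition}
Let $b\in\{1,2,\dots,\infty\}$. A quantizer is \emph{$b$-unbiased up to round $K$} if $\|\E\{\q[k]\}-\w\|\le l^{-k-b}$ for all $\w$ and all $1\le k\le K$. For $b=\infty$ it is called \emph{unbiased}.
\end{definition}

Repeated stochastic rounding has the stronger property of being unbiased given the past. The following observation shows that this property costs one bit in every round. It applies to each coordinate of a coordinatewise quantizer.

\begin{proposition}\label{prop:cond}
Let $d=1$. If $q[k]$ has conditional mean $w$ given the first $k-1$ symbols, for all $w$ and all $k\le K$, then $r_K\ge\frac12(2/l)^K$.
\end{proposition}
\begin{proof}
Suppose that $w$ is not one of the finitely many outputs of the first $K$ rounds. Then every string of positive probability and length below $K$ has at least two continuations of positive probability, so $|\mathcal S_K(w)|\ge2^K$. Hence $l^K$ intervals of length $2r_K$ cover almost every point of $[0,1]$ at least $2^K$ times.
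\end{proof}

\subsection{Threat Model}
The server is honest but curious and records all uploads. Since it eventually learns $\w$ to any precision, privacy can only mean that fine details are not disclosed too early.

\begin{definition}
Let $s\ge0$. A quantizer is \emph{$s$-private up to round $K$} if
\[
\TV(P^k_{\w},P^k_{\w'})\le l^{k+s}\|\w-\w'\|_1\qquad\text{for all }\w,\w'\text{ and }1\le k\le K .
\]
\end{definition}

In other words, for inputs at $\ell_1$-distance at most $\eta$, the first $k$ rounds are together $(0,\delta)$-DP with $\delta=\eta/l^{-k-s}$. A single stochastic rounding with step $l^{-k-s}$ has the same guarantee, and the ratio of sensitivity to step is also the quantity in \cite[Proposition 4]{source}. We call $s$ the \emph{slack}.

\section{LADQ: Look-Ahead Dynamic Quantization}
We first present LADQ and then analyze its privacy and accuracy.

\subsection{The Proposed Scheme: LADQ}
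The bias of a digit expansion comes from the digits that have not yet been sent. Such a digit need not be sent in every run. It suffices to send it with positive probability and to reweight it. The client therefore draws a random \emph{role}, which tells it to send one digit ahead of time. With $\mathcal O(t)$ roles, the next $t$ digits can be covered at every moment. The remainder beyond those digits is handled by one stochastic rounding, which stays usable for about $t$ rounds. Over $K$ rounds about $K/t$ such roundings are needed, and each is assigned to a different role.

A single run thus pays for one early digit, one rounding, and the identity of one role among $\mathcal O(t+K/t)$. The choice $t\approx\sqrt K$ gives the square-root law, while a smaller $t$ gives better privacy. To dispense with $K$, the client discloses its role gradually. The details follow.

(1) \textbf{Digits and corrections.} Put $\lambda_i=(2-\frac1{i+1})l^{-i}$ for $i\ge0$. For $i\ge1$ define the positive numbers
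\[
\mu_i=\frac{\lambda_{i-1}-\lambda_i}{l-1},\qquad
o_i=\lambda_i-\mu_i=\frac{l^{1-i}}{(l-1)\,i\,(i+1)} .
\]
For each coordinate $w$ of $\w$, take independent uniform variables $U_i,U_i'$ on $[0,1]$. Starting from $\rho_0=w$, set
\[
a_i=\big|\{a\in\{1,\dots,l-1\}:\rho_{i-1}\ge a\mu_i+U_io_i\}\big|,\qquad
\rho_i=\rho_{i-1}-a_i\mu_i\qquad(i\ge1),
\]
and $\xi_i=\ind\{\rho_i>U_i'\lambda_i\}$ for $i\ge0$. Collecting the coordinates gives the \emph{digits} $\mathbf a_i\in\mathcal A$, the \emph{residuals} $\bm\rho_i$ and the \emph{corrections} $\bm\xi_i\in\mathcal A$.

\begin{lemma}\label{lem:digits}
For every $m\ge0$ we have $\bm\rho_m\in[0,\lambda_m]^d$ and
\begin{equation}\label{eq:exp}
\w=\sum_{i=1}^m\mu_i\mathbf a_i+\bm\rho_m,\qquad \E\{\lambda_m\bm\xi_m\}=\E\{\bm\rho_m\}.
\end{equation}
The laws of $(\mathbf a_1,\dots,\mathbf a_m,\bm\xi_0,\dots,\bm\xi_m)$ under $\w$ and $\w'$ are at total variation distance at most $(m+1)^2l^{m+1}\|\w-\w'\|_1$.
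\end{lemma}
\begin{proof}
Suppose that $\rho_{i-1}\in[0,\lambda_{i-1}]$. The definition of $a_i$ gives $\rho_i\ge0$. If $a_i<l-1$, then $\rho_i<\mu_i+o_i=\lambda_i$. Otherwise $\rho_i\le\lambda_{i-1}-(l-1)\mu_i=\lambda_i$. This proves the first claim, and \eqref{eq:exp} follows.

Run both inputs with the same uniform variables, and consider a coordinate in which they differ by $\eta$. As long as the digits agree, the residuals differ by $\eta$. So the digits first disagree at index $i$ with probability at most $(l-1)\eta/o_i$. Likewise, $\xi_i$ disagrees while the first $i$ digits agree with probability at most $\eta/\lambda_i\le l^i\eta$. These bounds sum to at most $(m(m+1)+1)l^{m+1}\eta$. Summing over the coordinates completes the proof.
\end{proof}

(2) \textbf{Roles and names.} Go through the finite strings over $\mathcal A$ in order of length, starting with the empty string and breaking ties lexicographically. Initially no string is \emph{owned} or \emph{dead}. When a string is reached that is neither, it becomes the \emph{stem} $\sigma_n$ of the next role $n=1,2,\dots$, and we put $e_n=|\sigma_n|$. Role $n$ then owns $\sigma_n$ and all strings
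\[
\sigma_n\,\mathbf x\,\mathbf 0^i,\qquad \mathbf x\in\mathcal A,\quad 0\le i\le e_n+2,
\]
where $\mathbf 0^i$ denotes $i$ copies of the zero symbol. The $L$ strings with $i=e_n+2$ are the \emph{names} of role $n$. They have length $2e_n+3$, and their proper extensions are declared dead.

\begin{lemma}\label{lem:names}
Every string either is dead or has exactly one owner, and not both. The proper prefixes of $\sigma_n$ are owned by roles smaller than $n$. There are infinitely many roles, $e_n$ is nondecreasing, and $e_n\le3+\log_Ln$.
\end{lemma}
\begin{proof}
If a role owns a string or declares it dead, then every prefix of that string that extends the role's stem is also owned or dead. Earlier stems are no longer than $\sigma_n$. Hence no extension of $\sigma_n$ is owned or dead when $\sigma_n$ is chosen, which gives the first claim. The proper prefixes of $\sigma_n$ were reached earlier and are not dead, which gives the second.

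At most $L^e$ stems have length $e$. So the fraction of dead strings of any given length is at most $\sum_{e\ge0}L^{e+1}L^{-2e-3}\le1/2$. A role owns at most $L$ strings of each length, so at least $L^{e-1}/2$ roles have a stem of length at most $e$. Taking $e=e_n-1$ when $e_n\ge1$ gives $n\ge L^{e_n-3}$.
\end{proof}

(3) \textbf{Upload schedule.} Fix a parameter $\tau\in\{1,2,\dots,\infty\}$, which will control privacy, and let $n_0=2^{12}$. The upload is organized in \emph{stages}, and each symbol sent takes one round. Role $n$ opens at stage $g_n$, where
\[
g_1=\dots=g_{n_0}=1,\qquad g_{n+1}=g_n+\min\{\lceil n/24\rceil,\tau\}\quad(n\ge n_0).
\]
Let $N(j)=\max\{n:g_n\le j\}$, and define the nondecreasing sequences
\[
k_n=g_n+e_n+3,\qquad m_n=k_{n+1}+\lceil6\log_ln\rceil .
\]
Let $\omega_n$ be the largest power of two not exceeding $n$.

The client draws its role $R$, independently of the digits and corrections, with probabilities $p_n$ proportional to $n^{-6}$. Note that $n^{-6}/2\le p_n\le n^{-6}$. It takes the name $\sigma_R\,\bm\xi_{m_R}\,\mathbf 0^{e_R+2}$, which carries one correction, and runs Algorithm~\ref{alg}.

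\begin{algorithm}[t]
\caption{LADQ at the client}\label{alg}
\begin{algorithmic}[1]
\State Send $\bm\xi_0$. Below, $v$ is the part of the name sent so far, initially empty.
\For{stage $j=1,2,\dots$}
\While{$v$ is not a full name, $|v|\le e_{N(j)}$, and the owner of $v$ is at most $N(j)$}
\State Send the next symbol of the name.
\EndWhile
\State Send $\mathbf a_j$ unless it has already been sent.
\If{no digit of index greater than $j$ has been sent}
\State Let $\nu$ be the owner of $v$, and $i$ the least index above $j$ with $i\equiv\nu\pmod{\omega_\nu}$.
\State Send $\mathbf a_i$ if $i\le m_{N(j)}$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sched}
Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(a)] The server can tell which item each symbol carries. The order of the items is a function of $R$ alone.
\item[(b)] At every moment, the indices of the digits sent form an initial segment together with at most one further index. At the end of stage $j$ they include $1,\dots,j$, there are at most $j+1$ of them, and $|v|\le e_{N(j)}+1$.
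\item[(c)] If the name begins with $\sigma_n$, then $|v|>e_n$ after the while loop of stage $g_n$.
\item[(d)] $N(k)\le\max\{2n_0,12\sqrt k,3k/\tau\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every decision depends only on $j$, on $v$, and on the indices already sent, so the server can follow it. It depends on $v$ only through its length, its owner, and whether it is a full name. None of these is affected by the value of $\bm\xi_{m_R}$, which proves (a). Part (b) follows by induction on $j$. By Lemma~\ref{lem:names}, every prefix of $\sigma_n$, including $\sigma_n$, passes the test of the while loop at stage $g_n$. This proves (c). Finally, let $N=N(k)\ge2n_0$. The increments $g_{n+1}-g_n$ with $N/2\le n<N$ give $k\ge g_N\ge\frac N3\min\{N/48,\tau\}$, which proves (d).
\end{proof}

By (b), the first $k$ symbols are sent by the end of stage $k$. Also, for $n\ge n_0$, stage $g_n$ is complete by round $k_n$.

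(4) \textbf{Decoding.} For $k<k_{n_0}$ the server outputs $\q[k]=\bm\xi_0$. Here $k_{n_0}\le19$ by Lemma~\ref{lem:names}. For later rounds, choose $n\ge n_0$ with $k_n\le k<k_{n+1}$, and put $m=m_n$.

Let $\mathcal I_k$ be the set of indices of the digits received, and let $\pi_{k,i}=\Pr(i\in\mathcal I_k)$. By Lemma~\ref{lem:sched}(a), $\pi_{k,i}$ does not depend on $\w$. Appendix A shows that it is positive for $i\le m$.

Let $\mathbf z$ be the symbol that follows $\sigma_n$ in the name if the name begins with $\sigma_n$, and let $\mathbf z=\mathbf 0$ otherwise. The server knows $\mathbf z$ by Lemma~\ref{lem:sched}(c). If $R=n$, then $\mathbf z=\bm\xi_m$. If $R\ne n$, the name begins with $\sigma_n$ exactly when $\sigma_n$ is a proper prefix of $\sigma_R$, so $\mathbf z$ is determined by $R$. Hence $\bar{\mathbf z}=\E\{\mathbf z\,\ind\{R\ne n\}\}$ does not depend on $\w$. The server outputs
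\begin{equation}\label{eq:dec}
\q[k]=\sum_{i\in\mathcal I_k,\ i\le m}\frac{\mu_i\mathbf a_i}{\pi_{k,i}}+\frac{\lambda_m}{p_n}(\mathbf z-\bar{\mathbf z}).
\end{equation}

\subsection{The Property of Privacy Preservation}
The schedule releases a digit or a correction only shortly before it is needed. This gives the following guarantee.

\begin{theorem}\label{thm:priv}
There is a constant $C_0$ such that LADQ with a finite parameter $\tau$ satisfies, for all $k$, $\w$ and $\w'$,
\[
\TV(P^k_{\w},P^k_{\w'})\le C_0\,k^9\,l^{k+\tau}\,\|\w-\w'\|_1 .
\]
\end{theorem}
\begin{proof}
Let $N=N(k)$. Every digit sent during the first $k$ stages has index at most $m_N$, since $k<g_{N+1}\le m_N$. The correction $\bm\xi_{m_R}$ is sent only when $v=\sigma_R$ passes the test of the while loop. This requires $R\le N$, and hence $m_R\le m_N$. The first $k$ symbols are therefore a function of $R$ and of the digits and corrections of index at most $m_N$. Moreover,
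\[
m_N\le k+\min\{\tau,N\}+7\log_l(N+1)+7,
\]
and $N\le Ck$ by Lemma~\ref{lem:sched}(d). The claim follows from Lemma~\ref{lem:digits}.
\end{proof}

\subsection{Accuracy Analysis}
When a small bias is tolerated, only finitely many roles need to open. Given a finite $b$, \emph{truncated LADQ} takes $\tau=\infty$ and $N^*=n_0+12b$, and sets $g_n=\infty$ for $n>N^*$. Then $m_n=\infty$ for $n\ge N^*$, and we put $\bm\xi_\infty=\mathbf 0$. In rounds $k\ge k_{N^*}$ the server uses $m=k+b+1$ and omits the second term of \eqref{eq:dec}. Lemma~\ref{lem:sched} remains valid.

\begin{theorem}\label{thm:upper}
For every $\tau$, LADQ is unbiased in every round and satisfies
\[
r_k\le C\,(\sqrt k+k/\tau)^{1/d}\,l^{-k},\qquad
\E\{\|\q[k]-\w\|^2\}\le C\,l^{-2k}.
\]
Truncated LADQ is $b$-unbiased in every round, has the same bound on the mean squared error, and satisfies $r_k\le C\min\{b,\sqrt k\}^{1/d}l^{-k}$.
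\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

In mean square, unbiased quantization is thus successively refinable up to a constant factor. One stream is, at every length, within a constant of the best quantizer designed for that length alone. The next section shows that the same cannot hold for the interval.

\section{Optimality of LADQ}
The lower bounds in this section apply to all dynamic quantizers. Both rest on the fact that a small inflation leaves few transcripts available near a typical input.

\subsection{The Cost of Unbiasedness}
Partition $[0,1)^d$ into half-open cubes of side $l^{-k}$, called the cubes of \emph{order} $k$. Given $\Gamma>0$ and such a cube $Q$, define
\[
\mathcal N(Q)=\{u\in\mathcal A^k:\ \|\mathbf c(u)-\mathbf x\|\le\Gamma l^{-k}\text{ for some }\mathbf x\in Q\}.
\]
If $r_k\le\Gamma l^{-k}$, then $\mathcal S_k(\w)\subseteq\mathcal N(Q)$ for all $\w\in Q$.

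\begin{lemma}\label{lem:local}
The average of $|\mathcal N(Q)|$ over the cubes of order $k$ is at most $(2\Gamma+2)^d$.
\end{lemma}
\begin{proof}
There are $L^k$ strings and $L^k$ cubes. Each string lies in $\mathcal N(Q)$ for at most $(2\Gamma+2)^d$ cubes $Q$.
\end{proof}

\begin{theorem}\label{thm:lower}
Every quantizer that is $b$-unbiased up to round $K$ satisfies
\[
(2\Gamma_K+2)^d\ge\tfrac1{21}\min\{b,\lfloor\sqrt K\rfloor\}.
\]
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

The idea of the proof is as follows. Suppose that an input uses about $V$ transcripts. Their probabilities are real numbers, but the same probabilities serve all rounds, so they need to be described only once. Given them, it takes $\mathcal O(V)$ bits to say which of the nearby strings the transcripts pass through in round $k$. Unbiasedness then reveals the next $t$ digits of the input. Repeating this $t$ times describes $t^2$ digits with $\mathcal O(Vt)$ bits, so $V$ must be at least of order $t$.

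\subsection{The Trade-off Between Privacy and Communication}
Privacy adds a second constraint: the set of possible transcripts must keep branching.

\begin{theorem}\label{thm:plower}
Every quantizer that is unbiased and $s$-private up to round $K$ satisfies
\[
(2\Gamma_K+2)^d\ge\frac{K}{s+\log_l(2\Gamma_K)+1}.
\]
\end{theorem}
\begin{proof}
Let $\Gamma=\Gamma_K$ and $t=\lfloor s+\log_l(2\Gamma)\rfloor+1$, so that $2\Gamma l^{s-t}<1$. By Lemma~\ref{lem:local}, some cube $Q$ of order $K$ has $|\mathcal N(Q)|\le(2\Gamma+2)^d$. There are only finitely many possible supports. So $Q$ contains two inputs $\w\ne\w'$ that differ only in the first coordinate and have $\mathcal S_K(\w)=\mathcal S_K(\w')$. They then have a common support $\mathcal S_k$ for every $k\le K$.

Suppose that $|\mathcal S_{k+t}|=|\mathcal S_k|$ for some $1\le k\le K-t$. Then each string of $\mathcal S_k$ has exactly one extension in $\mathcal S_{k+t}$, so the total variation distance is the same in rounds $k$ and $k+t$. Unbiasedness and privacy give
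\begin{align*}
\|\w-\w'\|
&=\Big\|\sum_{u\in\mathcal S_{k+t}}\big(P^{k+t}_{\w}(u)-P^{k+t}_{\w'}(u)\big)\big(\mathbf c(u)-\w\big)\Big\|\\
&\le2r_{k+t}\,\TV(P^k_{\w},P^k_{\w'})\le2\Gamma l^{s-t}\|\w-\w'\|,
\end{align*}
which is a contradiction. Hence $|\mathcal N(Q)|\ge|\mathcal S_K|\ge1+\lfloor(K-1)/t\rfloor\ge K/t$.
\end{proof}

Combining the bounds gives our main result.

\begin{theorem}\label{thm:main}
There is a constant $C_1$ such that the following holds for all $d,K\ge1$.
\begin{enumerate}
\item[(i)] The infimum of $\Gamma_K$ over quantizers that are $b$-unbiased up to round $K$ is $\Theta(\min\{b,\sqrt K\}^{1/d})$. For unbiased quantizers it is $\Theta(K^{1/(2d)})$.
\item[(ii)] If $s\ge18\log_lK+C_1$, the infimum over quantizers that are unbiased and $s$-private up to round $K$ is $\Theta((\sqrt K+K/s)^{1/d})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\Gamma_K\ge1/2$, we have $2\Gamma_K+2\le6\Gamma_K$. Part (i) thus follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}.

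For (ii), take $C_1=\max\{2,2\log_lC_0\}$ and $\tau=\lfloor s/2\rfloor\ge s/4$. Then $C_0K^9l^\tau\le l^s$, so LADQ is $s$-private up to round $K$ by Theorem~\ref{thm:priv}. Theorem~\ref{thm:upper} gives the upper bound. For the lower bound, either $2\Gamma_K>K$, or the denominator in Theorem~\ref{thm:plower} is at most $3s$. In both cases $(6\Gamma_K)^d\ge K/(3s)$. Theorem~\ref{thm:lower} supplies the term $\sqrt K$.
\end{proof}

In particular, no quantizer that is unbiased in every round has $r_k=o(k^{1/(2d)}l^{-k})$. Privacy changes the optimal interval only by a constant factor when the slack is at least of order $\sqrt K$. Below that threshold it is the dominant cost.

\begin{remark}
Suppose that the client and the server share a seed, independent of $\w$, that takes $F$ values. Treat the seed as an additional symbol at the start of the transcript. This multiplies the bound of Lemma~\ref{lem:local} by $F$, and the proofs of Theorems~\ref{thm:lower} and~\ref{thm:plower} go through with $F(2\Gamma_K+2)^d$ on the left. So no finite seed removes the square-root law. In contrast, with a shared uniform $U\in[0,1]$, sending the digits of $w+U$ and subtracting $U$ from the midpoint of the cell is unbiased with bounded inflation \cite{gray}.
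\end{remark}

\section{Discussion}
This section relates the results to aggregation and to inputs that change between rounds.

\subsection{Aggregation under unknown deadlines}
Let $M$ clients run LADQ independently on $\w^1,\dots,\w^M$. Suppose that the upload of client $i$ is cut off after $\kappa_i\ge1$ rounds. The clients need not know the cut-offs, which we assume to be independent of the quantizers' randomness. Given the cut-offs, the errors are independent and have mean zero. The average is therefore unbiased, and Theorem~\ref{thm:upper} gives
\[
\E\Big\{\Big\|\frac1M\sum_{i=1}^M\big(\q^i[\kappa_i]-\w^i\big)\Big\|_2^2\Big\}\le\frac{Cd}{M^2}\sum_{i=1}^Ml^{-2\kappa_i}.
\]
This is the order that stochastic rounding attains when every $\kappa_i$ is known in advance.

\subsection{Extension to moving inputs}
Now let the input be a sequence with $\w[1]\in[0,1]^d$ and $\|\w[k+1]-\w[k]\|\le\epsilon_k$, for known numbers $\epsilon_k>0$. The sequence is fixed in advance, and the $k$-th symbol may depend on $\w[1],\dots,\w[k]$. Every exponential rate slower than $l^{-k}$ remains attainable. However, any drift at all raises the lower bound from $\sqrt K$ to $K$.

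\begin{proposition}\label{prop:move}
(i) Suppose that $\epsilon_{k+1}\ge\theta\epsilon_k$ for all $k$, where $\theta>1/l$. Then there are constants $h$ and $D$, depending on $l$, $\theta$ and $\epsilon_1$, and a quantizer such that $\E\{\q[k]\}=\w[k]$ and $\|\q[k]-\w[k]\|\le D\epsilon_k$ surely, for all $k>h$.

(ii) Suppose that, for all admissible sequences, $\E\{\q[k]\}=\w[k]$ for $1\le k\le K$ and $\|\q[K]-\w[K]\|\le\Gamma l^{-K}$ surely. Then $(2\Gamma+2)^d\ge dK+1$.
\end{proposition}
\begin{proof}
(i) It suffices to treat $d=1$. Choose an integer $T\ge2$ with $\theta l^{1-1/T}>1$, and let $h=\lceil\log_lT\rceil$. For each residue $j$ modulo $T$, the client simulates a deterministic tracker that starts with the interval $[0,1]$. At the start of round $k\ge2$, the tracker widens its interval by $\epsilon_{k-1}$ on both sides. If $k>h$ and $k\not\equiv j$, it then cuts the interval into $l$ equal parts and keeps one that contains $w[k]$. Any $i$ consecutive rounds include at least $i(1-1/T)-h-1$ cuts, and $\epsilon_{k-i}\le\theta^{-i}\epsilon_k$. Summing a geometric series shows that the length after round $k$ is at most $D'\epsilon_k$ for a constant $D'$. Let $y_j[k]$ be the left endpoint.

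The client draws a uniform residue $J$ and sends it in the first $h$ rounds. Afterwards, if $k\not\equiv J$, it sends the index of the part kept by tracker $J$. If $k\equiv J$, it sends a bit $\zeta$ with mean $\sum_j(w[k]-y_j[k])/(TD'\epsilon_k)\in[0,1]$. The output
\[
q[k]=y_J[k]+TD'\epsilon_k\,\zeta\,\ind\{k\equiv J\}
\]
has mean $w[k]$ and error at most $TD'\epsilon_k$.

(ii) Take a cube $Q$ of order $K$ with $|\mathcal N(Q)|\le(2\Gamma+2)^d$. The admissible sequences $(\w[1],\dots,\w[K])$ with $\w[K]\in Q$ form a set with nonempty interior in $\mathbb R^{dK}$. This set lies in the convex hull of the points $(\mathbf c(u_{\le1}),\dots,\mathbf c(u_{\le K}))$ with $u\in\mathcal N(Q)$. Hence $|\mathcal N(Q)|\ge dK+1$.
\end{proof}

In MSPDQ-FL the quantized submodel also depends on earlier outputs of the quantizer. Part (i) does not cover this feedback, and we make no claim about the convergence of that closed loop.

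\section{Conclusion}
This paper determined how fast the interval of an unbiased dynamic quantizer can shrink around a fixed input. For a scalar the optimal order is $\sqrt k\,l^{-k}$. The total overhead of $K$ rounds is therefore $\frac12\log_2K+\mathcal O(1)$ bits, compared with at least $K$ bits for repeated stochastic rounding. We also found the optimal order under a bias tolerance and under $(0,\delta)$-DP. The constants of LADQ are large and have not been optimized. For slack below the threshold in Theorem~\ref{thm:main}(ii), Theorem~\ref{thm:plower} still applies, but we have no matching construction.

\appendices

\section{Proof of Theorem 2}

\subsection{Supporting Lemmas}
The two lemmas below hold for both LADQ and truncated LADQ.

\begin{lemma}\label{lem:look}
(Look-ahead of one role) Let $R=\nu$, and let $j$ be a stage such that $g_\nu=1$ or $j\ge g_\nu+\omega_\nu$. Then every digit of index $i\le\min\{j+\omega_\nu,m_{N(j)}\}$ with $i\equiv\nu\pmod{\omega_\nu}$ has been sent by the end of stage $j$.
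\end{lemma}
\begin{proof}
We may assume that $i>j$. Then $i$ is the least index above $j$ in the residue class of $\nu$. The owner of $v$ never exceeds $\nu$. So a digit sent before stage $g_\nu$ has index below $g_\nu+\omega_\nu$, and there is no such digit if $g_\nu=1$. From the while loop of stage $g_\nu$ onwards, the owner is $\nu$ by Lemma~\ref{lem:sched}(c).

Consider the test in stage $j$ for a digit of index above $j$. If such a digit has been sent, it was chosen at a stage $j'\in[g_\nu,j)$ as the least index above $j'$ in the class of $\nu$. Its index is then $i$. If none has been sent, then stage $j$ sends $\mathbf a_i$.
\end{proof}

\begin{lemma}\label{lem:incl}
(Inclusion probabilities) Let $n\ge n_0$, $k\ge k_n$, $1\le i\le m_n$ and $\Delta=\max\{i-k,0\}$. If $12\Delta+384\le n$, then $\pi_{k,i}\ge\frac12(8\Delta+256)^{-6}$.
\end{lemma}
\begin{proof}
Let $\omega$ be the least power of two with $\omega\ge2\Delta+64$. Then $\omega<4\Delta+128$, so $3\omega\le n$. Choose $\nu\in[\omega,2\omega)$ with $\nu\equiv i\pmod\omega$. Then $\omega_\nu=\omega$ and $\nu<8\Delta+256$. It suffices to show that $i\in\mathcal I_k$ when $R=\nu$.

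For this role, stage $j$ ends after at most $1+(2e_\nu+3)+(j+1)$ symbols. Since $k\ge k_n$, the stage
\[
j=\max\{g_n,\ k-2e_\nu-5\}
\]
is therefore complete by round $k$. We check the hypotheses of Lemma~\ref{lem:look}. If $\nu\le n_0$, then $g_\nu=1$. Otherwise $j-g_\nu\ge g_n-g_\nu\ge n-\nu\ge\omega$. Next, Lemma~\ref{lem:names} and $\omega\ge64$ give
\[
2e_\nu+5\le13+2\log_2\omega\le\omega/2,
\]
so $j+\omega\ge k+\omega/2\ge i$. Finally, $i\le m_n\le m_{N(j)}$.
\end{proof}

\subsection{Proof of Theorem 2}
\begin{proof}
For $k<k_{n_0}\le19$, the output $\bm\xi_0$ is unbiased and has error at most $1\le Cl^{-k}$. Now let $k_n\le k<k_{n+1}$ with $n\ge n_0$, and let $m=m_n$. By the definitions and Lemma~\ref{lem:names},
\[
m-k\le(g_{n+1}-g_n)+e_{n+1}+\lceil6\log_ln\rceil\le n/24+7\log_2n+6 .
\]
Hence $12(m-k)+384\le n/2+84\log_2n+456\le n$, because $n\ge2^{12}$. Lemma~\ref{lem:incl} thus applies to all $i\le m$, and \eqref{eq:dec} is well defined.

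\emph{Unbiasedness.} The set $\mathcal I_k$ is a function of $R$, which is independent of the digits and corrections. Also, $\E\{\mathbf z\}=p_n\E\{\bm\xi_m\}+\bar{\mathbf z}$. By \eqref{eq:exp},
\[
\E\{\q[k]\}=\sum_{i\le m}\mu_i\E\{\mathbf a_i\}+\lambda_m\E\{\bm\xi_m\}=\w .
\]

\emph{Error.} Let $H$ be the number of name symbols among the first $k$ symbols. Then $H\le2e_R+3$ and $H\le e_{N(k)}+1$. Lemma~\ref{lem:names} gives
\begin{equation}\label{eq:H}
l^H\le l^4N(k)^{1/d},\qquad
\E\{l^{2H}\}\le l^{18}\sum_{\nu\ge1}p_\nu\nu^4\le C .
\end{equation}
The first $k$ symbols contain $k-1-H$ digits. By Lemma~\ref{lem:sched}(b), these include all indices up to $k-H-2$. Therefore
\[
Y:=\sum_{i\ge1,\ i\notin\mathcal I_k}l^{-i}\le2l^{H+1-k},\qquad
\sum_{i\ge1}l^{-i}(1-\pi_{k,i})=\E\{Y\}\le Cl^{-k}.
\]
From \eqref{eq:exp} and \eqref{eq:dec},
\begin{equation}\label{eq:err}
\q[k]-\w=\sum_{i\le m}\Big(\frac{\ind\{i\in\mathcal I_k\}}{\pi_{k,i}}-1\Big)\mu_i\mathbf a_i
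+\frac{\lambda_m}{p_n}(\mathbf z-\bar{\mathbf z})-\bm\rho_m .
\end{equation}
Since $m\ge k+6\log_ln$, we have $\lambda_m/p_n\le4l^{-k}$. So the last two terms have norm at most $Cl^{-k}$. In the sum, $\|\mu_i\mathbf a_i\|\le\lambda_{i-1}\le2l^{1-i}$, and the coefficient has absolute value at most $\ind\{i\notin\mathcal I_k\}+(1-\pi_{k,i})/\pi_{k,i}$. We apply Lemma~\ref{lem:incl} separately to $i\le k$ and to $i>k$. The norm of the sum is then at most
\[
C\Big(Y+\E\{Y\}+\sum_{\Delta\ge1}(8\Delta+256)^6\,l^{-k-\Delta}\Big).
\]
Thus, for every outcome,
\begin{equation}\label{eq:path}
\|\q[k]-\w\|\le C\,l^{H-k}.
\end{equation}
Both bounds for LADQ follow from \eqref{eq:H}, \eqref{eq:path} and Lemma~\ref{lem:sched}(d).

\emph{Truncated LADQ.} For $k<k_{N^*}$ the argument above applies unchanged. For $k\ge k_{N^*}$, Lemma~\ref{lem:incl} applies with $n=N^*$ to all $i\le m=k+b+1$, because $12(b+1)+384\le N^*$. Identity \eqref{eq:err} holds without its middle term, so \eqref{eq:path} holds as well. The bias is $\|\E\{\bm\rho_m\}\|\le\lambda_m\le l^{-k-b}$. Finally, $N(k)\le C\min\{b,\sqrt k\}$, which gives the radius.
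\end{proof}

\section{Proof of Theorem 3}

\subsection{Additional Notations}
Let $\Gamma=\Gamma_K$, $V=(2\Gamma+2)^d$ and $t=\min\{b,\lfloor\sqrt K\rfloor\}$. We may assume that $V\le t$. Since $\Gamma\ge1/2$, we have $t\ge V\ge3^d\ge3d$. Put $G=\lceil2V^2l^t\rceil$, and note that
\begin{equation}\label{eq:G}
G+1\le3t^2l^t\le4^tl^t\le l^{3t}.
\end{equation}
Let $\mathcal W$ be the set of the $l^{dt(t+1)}$ lower corners of the cubes of order $t(t+1)$. For $\w\in\mathcal W$ and $1\le j\le t+1$, let $Q_j$ be the cube of order $jt$ that contains $\w$. Call $\w$ \emph{good} if
\[
|\mathcal N(Q_t)|\le4V\qquad\text{and}\qquad\sum_{j=1}^t|\mathcal N(Q_j)|\le4tV .
\]
By Lemma~\ref{lem:local} and Markov's inequality, at least half of the points of $\mathcal W$ are good.

\subsection{Proof of Theorem 3}
\begin{proof}
We give each good point a short description from which it can be recovered. Let $\w$ be good. List $\mathcal S_{t^2}(\w)$ in lexicographic order as $u^1,\dots,u^n$, with probabilities $\alpha_1,\dots,\alpha_n$. Then $n\le|\mathcal N(Q_t)|\le4V$. Put $\hat\alpha_i=\lfloor G\alpha_i\rfloor/G$.

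Fix $1\le j\le t$. The prefixes $u^1_{\le jt},\dots,u^n_{\le jt}$ form a lexicographically nondecreasing sequence in $\mathcal N(Q_j)$. So this sequence is determined by the multiplicity of each element of $\mathcal N(Q_j)$. Go through $\mathcal N(Q_j)$ in order, and write for each element as many zeros as its multiplicity, followed by a one. This gives a binary word $B_j$ of length $n+|\mathcal N(Q_j)|$.

Let $\mathbf x_j$ be the lower corner of $Q_j$, and define
\[
\hat{\w}_j=\mathbf x_j+\sum_{i=1}^n\hat\alpha_i\big(\mathbf c(u^i_{\le jt})-\mathbf x_j\big).
\]
With $\alpha_i$ in place of $\hat\alpha_i$, this expression equals $\E\{\q[jt]\}$. Each vector in parentheses has norm at most $(\Gamma+1)l^{-jt}\le\frac V2l^{-jt}$. Since $jt\le K$ and $b\ge t$, we obtain
\[
\|\hat{\w}_j-\w\|\le\frac{nV}{2G}\,l^{-jt}+l^{-jt-b}\le2\,l^{-(j+1)t}.
\]
Hence $\hat{\w}_j$ leaves at most $5^d$ candidates for $Q_{j+1}$.

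The description of $\w$ consists of four parts:
\begin{enumerate}
\item the cube $Q_1$;
\item the integers $G\hat\alpha_1,\dots,G\hat\alpha_n$, padded with zeros to length $\lfloor4V\rfloor$;
\item the word $B_1\cdots B_t$, which has length at most $8tV$, padded with zeros to length $\lfloor8tV\rfloor$;
\item for each $j\le t$, the position of $Q_{j+1}$ among its candidates.
\end{enumerate}
Suppose that $Q_j$ is known and that $B_1,\dots,B_{j-1}$ have been read. Then $\mathcal N(Q_j)$ is known, and $B_j$ ends once $|\mathcal N(Q_j)|$ further ones have been read. From $B_j$ and the second part we compute $\hat{\w}_j$, and the fourth part then gives $Q_{j+1}$. By induction the description determines $Q_{t+1}$, and hence $\w$.

Counting descriptions gives
\[
\tfrac12\,l^{dt(t+1)}\le l^{dt}\,(G+1)^{4V}\,2^{8tV}\,5^{dt}.
\]
Since $dt\ge2$ and $3d\le V$, we have $2\cdot5^{dt}\le2^{3dt}\le l^{tV}$. Together with \eqref{eq:G}, this yields $l^{dt^2}\le l^{21tV}$. Therefore $V\ge t/21$.
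\end{proof}

\begin{thebibliography}{20}

\bibitem{qsgd}
D.~Alistarh, D.~Grubic, J.~Li, R.~Tomioka, and M.~Vojnovic, ``QSGD: Communication-efficient SGD via gradient quantization and encoding,'' in \emph{Proc. NeurIPS}, 2017.

\bibitem{dme}
A.~T. Suresh, F.~X. Yu, S.~Kumar, and H.~B. McMahan, ``Distributed mean estimation with limited communication,'' in \emph{Proc. ICML}, 2017.

\bibitem{brockett}
R.~W. Brockett and D.~Liberzon, ``Quantized feedback stabilization of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~45, no.~7, 2000.

\bibitem{tatikonda}
S.~Tatikonda and S.~Mitter, ``Control under communication constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~7, 2004.

\bibitem{doan}
T.~T. Doan, S.~T. Maguluri, and J.~Romberg, ``Fast convergence rates of distributed subgradient methods with adaptive quantization,'' \emph{IEEE Trans. Autom. Control}, vol.~66, no.~5, 2021, arXiv:1810.13245.

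\bibitem{basar}
Y.~Wang and T.~Ba\c{s}ar, ``Quantization enabled privacy protection in decentralized stochastic optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~7, 2023.

\bibitem{liu}
L.~Liu, Y.~Kawano, and M.~Cao, ``Design of stochastic quantizers for privacy preservation,'' arXiv:2403.03048, 2024.

\bibitem{source}
Y.~Wang, X.~Cao, S.~Jin, and M.-Y. Chow, ``A novel privacy enhancement scheme with dynamic quantization for federated learning,'' arXiv:2405.16058, 2024.

\bibitem{onebit}
R.~Ben Basat, M.~Mitzenmacher, and S.~Vargaftik, ``How to send a real number using a single bit (and some shared randomness),'' in \emph{Proc. ICALP}, 2021, arXiv:2010.02331.

\bibitem{jiang}
T.~Jiang, M.~Gao, and S.~Cai, ``Exact minimax one-bit unbiased compression: Heavy-tail necessity and finite-randomness approximation,'' arXiv:2609.27860, 2026.

\bibitem{dash}
Y.~Feng, P.~Indyk, M.~Kapralov, D.~Krachun, and B.~Prokhorov, ``DASHQuant: Provable quantization with a single randomized Hadamard transform,'' arXiv:2605.13810, 2026.

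\bibitem{ecasq}
R.~Ben Basat, Y.~Ben-Itzhak, M.~Mitzenmacher, and S.~Vargaftik, ``Entropy-constrained adaptive stochastic quantization,'' arXiv:2608.18147, 2026.

\bibitem{equitz}
W.~H.~R. Equitz and T.~M. Cover, ``Successive refinement of information,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, no.~2, 1991.

\bibitem{li}
C.~T. Li, ``Asymptotically scale-invariant multi-resolution quantization,'' arXiv:2006.01949, 2020.

\bibitem{gray}
R.~M. Gray and T.~G. Stockham, ``Dithered quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, 1993.

\bibitem{ht}
D.~G. Horvitz and D.~J. Thompson, ``A generalization of sampling without replacement from a finite universe,'' \emph{J. Amer. Statist. Assoc.}, vol.~47, no.~260, 1952.

\bibitem{rhee}
C.-H. Rhee and P.~W. Glynn, ``Unbiased estimation with square root convergence for SDE models,'' \emph{Oper. Res.}, vol.~63, no.~5, 2015.

\bibitem{mlmc}
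Z.~Zukerman, B.~Hamoud, and K.~Y. Levy, ``Beyond communication overhead: A multilevel Monte Carlo approach for mitigating compression bias in distributed learning,'' in \emph{Proc. ICML}, 2025, arXiv:2507.05508.

\bibitem{induced}
S.~Horv\'ath and P.~Richt\'arik, ``A better alternative to error feedback for communication-efficient distributed learning,'' in \emph{Proc. ICLR}, 2021.

\bibitem{beta}
I.~Daubechies, R.~A. DeVore, C.~S. G\"unt\"urk, and V.~A. Vaishampayan, ``A/D conversion with imperfect quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~3, 2006.

\end{thebibliography}

\end{document}
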